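# Continuous Message Passing Identifies All Full-Dimensional Gaussian-Kernel Random Graph Models If and Only If the Latent Dimension Is at Most Five

Claude

*Autonomous unpublished manuscript*

## 1. MOTIVATIONS

On a large random graph, a sufficiently regular message passing graph neural network (MPGNN) behaves like a continuous network on the latent space. Cordonnier, Keriven, Tremblay and Vaiter [1] proved this for generic aggregations, as a way to study expressivity on graphs too large for isomorphism tests to be informative. It remains to say what the continuous network can see. We answer this for the basic geometric model. Given a probability measure $P$ with compact support $\mathcal X\subset\mathbb R^d$ and a measurable profile $\kappa:[0,\infty)\to[0,1]$, the graph $G_n$ is defined by

$$X_1,\dots,X_n\overset{iid}{\sim}P,\qquad w_{ij}=W(X_i,X_j),\qquad W(x,y)=\kappa(|x-y|).$$

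At best, a network can determine $P$ up to isometry. **If $d\le5$ and $\mathcal X$ has positive volume, we prove that continuous MPGNNs do so**, without identifiers or positional encodings, and we deduce universal approximation theorems. Ordinary convolution suffices for the Gaussian kernel. Messages that depend nonlinearly on the weights suffice for every continuous strictly decreasing $\kappa$. **In every dimension $d\ge6$ the statement fails**, whatever the radial kernel and the aggregation, for two explicit positive polynomial densities on the ball.

The power of continuous MPGNNs has been characterized abstractly, through fractional isomorphism [2, 3] and through closure properties of function spaces [4]. Universality on certain block and geometric models was proved in [5] for networks with node identifiers. For finite point clouds, distance-based message passing is complete generically [6] but has counterexamples in $\mathbb R^3$ [7]. Completeness there is obtained with higher-order networks [8] or vector-valued geometric features [9].

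Our proof shows that message passing generates a *Laplacian algebra*, a notion due to Mendes and Radeschi [10], and then proves a rigidity property for isomorphisms of such algebras. The second step follows the approach of the homogeneity theorems for low-dimensional foliations of spheres [11, 12], and includes a computation of Cartan [13]. The counterexample is built on Cartan's isoparametric quartic [13], in the form given by Nomizu [14].

## 2. MPGNN

As in [1], an MPGNN with $L$ layers starts from $z_i^{(0)}=f(X_i)$ and computes

$$z_i^{(l+1)}=F^{(l+1)}\Big(z_i^{(l)},\{\!\{(z_j^{(l)},w_{ij})\}\!\}_{j\ne i}\Big).\tag{1}$$

The input $f:\mathcal X\to\mathbb R^{d_0}$ is continuous and may be constant.

**Examples of aggregations.** The maps $\phi,\psi$ below are locally Lipschitz and may change from layer to layer. Depths and widths are finite but arbitrary.

1. Convolution:
$$z_i^{(l+1)}=\phi\Big(z_i^{(l)},\tfrac1{n-1}\textstyle\sum_{j\neq i}w_{ij}\,\psi(z_j^{(l)})\Big).$$
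2. Edge-conditioned convolution:
$$z_i^{(l+1)}=\phi\Big(z_i^{(l)},\tfrac1{n-1}\textstyle\sum_{j\neq i}\psi(z_j^{(l)},w_{ij})\Big).$$

## 3. CONTINUOUS MPGNN

A continuous MPGNN (cMPGNN) starts from $f^{(0)}=f$ and applies Borel maps $\mathcal F^{(l)}$:

$$f^{(l+1)}(x)=\mathcal F^{(l+1)}\Big(f^{(l)}(x),\ \operatorname{Law}_{Y\sim P}\big(f^{(l)}(Y),W(x,Y)\big)\Big).\tag{2}$$

The continuous counterparts of [1, Definition 4.1] depend on the model only through these two arguments. In particular, (2) covers attention, degree normalization and the maximum. The *node output* at $x$ is $f^{(L)}(x)$. A *graph output* is a continuous function of $\int f^{(L)}dP$.

**Examples (limits of 1 and 2).**

a. Convolution:
$$f^{(l+1)}(x)=\phi\Big(f^{(l)}(x),\int W(x,y)\,\psi(f^{(l)}(y))\,dP(y)\Big).$$

b. Edge-conditioned convolution:
$$f^{(l+1)}(x)=\phi\Big(f^{(l)}(x),\int\psi\big(f^{(l)}(y),W(x,y)\big)\,dP(y)\Big).$$

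## 4. EXPRESSIVITY ON GEOMETRIC RANDOM GRAPHS

**Definition 4.1.** A model $(P,f)$ is *full-dimensional* if $\mathcal X=\operatorname{supp}P$ has positive Lebesgue measure. A *congruence* from $(P,f)$ to $(P',f')$ is an isometry $O$ of $\mathbb R^d$ with $O_\#P=P'$ and $f'\circ O=f$ on $\mathcal X$. A *symmetry* is a congruence from a model to itself.

Every compactly supported density gives a full-dimensional model. We fix the kernel and work in either of two settings:

- **(G)** $\kappa(t)=e^{-t^2/2\sigma^2}$, and the networks are those of Examples 1 and a.
- **(R)** $\kappa$ is continuous and strictly decreasing, and the networks are those of Examples 2 and b.

**Theorem 4.1.** *In setting (G) or (R), let $(P,f)$ and $(P',f')$ be full-dimensional models in $\mathbb R^d$ with $d\le5$.*

*(i) All cMPGNNs have the same graph output on the two models if and only if the models are congruent.*

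*(ii) All cMPGNNs have the same node output at $x\in\mathcal X$ and $x'\in\mathcal X'$ if and only if some congruence sends $x$ to $x'$.*

*Both statements also hold for arbitrary $d$ if the covariance matrix of $P$ has at least $d-2$ distinct eigenvalues.*

For $d\le5$, no genericity or smoothness is required. By [7], full-dimensionality cannot simply be dropped.

**Corollary 4.1.1.** *Let $d\le5$, in setting (G) or (R).*

*(i) Let $(P,f)$ be full-dimensional, let $g\in\mathcal C(\mathcal X)$ be invariant under its symmetries, and let $\varepsilon>0$. There is an MPGNN, independent of $n$, such that*
$$\mathbb P\Big(\max_i|z_i^{(L)}-g(X_i)|\le\varepsilon\Big)\to1.$$
*In setting (G), this remains true with conditionally independent Bernoulli edges $w_{ij}\sim\alpha_n^{-1}\operatorname{Ber}(\alpha_nW(X_i,X_j))$, where $\alpha_n\le1$ and $n\alpha_n/\ln n\to\infty$.*

*(ii) Let $B$ be a closed ball. Let $\mathcal K$ be a set of full-dimensional models with $\mathcal X\subset B$ and $f\in\mathcal C(B,\mathbb R^{d_0})$, compact for weak convergence of $P$ and uniform convergence of $f$. Every continuous function on $\mathcal K$ that agrees on congruent models is a uniform limit of graph outputs.*

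The dimension bound is optimal. For $d\ge6$, write $x=(z,s)\in\mathbb C^3\times\mathbb R^{d-6}$ and set

$$\Theta(x)=2\,|z_1^2+z_2^2+z_3^2|^2-|z|^4.\tag{3}$$

On the unit ball, $|\Theta|\le1$.

**Theorem 4.2.** *Let $d\ge6$, let $\kappa$ be arbitrary, and fix a constant input.*

*(i) The measures $P_\pm$ on the unit ball with densities proportional to $1\pm\Theta/2$ are not congruent. Yet for every cMPGNN (2), the law of $f^{(L)}(Y)$ is the same in both models.*

*(ii) For the density proportional to $1+\Theta^2$ on the unit ball, $\Theta$ is invariant under all symmetries. Yet every cMPGNN (2) with scalar output satisfies $\sup_{\mathcal X}|f^{(L)}-\Theta|\ge1$.*

When $\kappa$ is injective, the weights of $G_n$ determine the sample up to isometry, so $P_+$ and $P_-$ can be told apart from one large graph. No MPGNN that converges to a continuous counterpart separates them in the limit. The positive results are qualitative: we do not bound the size of the networks they require.

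## 5. PROOFS

### 5.1. Message passing generates the polynomial kernels

Place two full-dimensional models in disjoint copies of $\mathbb R^d$. Put $\Omega=\mathcal X\sqcup\mathcal X'$ and $Q=P+P'$. Kernels are set to zero between different copies. Define

$$Tg(x)=\int W(x,y)g(y)\,dQ(y),\qquad T_mg(x)=\int|x-y|^{2m}g(y)\,dQ(y)\quad(m\ge0).$$

Running one scalar network on both models gives a continuous function on $\Omega$. Let $\mathcal N$ be the set of these functions. Since networks can be run in parallel, $\mathcal N$ is an algebra. It contains the constants and the input coordinates, and $T\mathcal N\subset\mathcal N$.

Two points have the same *colour* if $\mathcal N$ does not separate them. By Stone–Weierstrass, the uniform closure $\overline{\mathcal N}$ consists of the continuous functions that depend only on the colour.

Following [2], let $E$ be the conditional expectation, under $Q$, given the $\sigma$-algebra generated by $\mathcal N$. It is the orthogonal projection onto the $L^2(Q)$ closure of $\mathcal N$. It commutes with $T$, because $T$ is self-adjoint and preserves this closure.

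**Lemma 5.1.** *In both settings and in every dimension, $T_m\mathcal N\subset\overline{\mathcal N}$ for all $m$.*

*Proof.* In setting (R), $|x-y|^{2m}$ is a uniform limit on compact sets of polynomials in $W(x,y)$, and the claim follows. In setting (G), rescale so that $\sigma=1$. We show that $E$ preserves Lebesgue integrals, and deduce that networks can simulate wider Gaussians.

*Step 1: extending $E$ beyond the supports.* On each copy put $e_\alpha(x)=x^\alpha e^{-|x|^2/2}/\sqrt{\alpha!}$, where the index $\alpha$ also records the copy. Then $W(x,y)=\sum_\alpha e_\alpha(x)e_\alpha(y)$.

Let $\mathcal H$ be the Hilbert space with orthonormal basis $(e_\alpha)$. Its reproducing kernel is $W$, so $\|v\|_\infty\le\|v\|_{\mathcal H}$. Its elements are real analytic, hence determined by their values on $\Omega$. Since $\langle Tg,v\rangle_{\mathcal H}=\int gv\,dQ$, the space $TL^2(Q)$ is dense in $\mathcal H$.

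Let $\mathcal H_0$ be the closure of $T\mathcal N$ in $\mathcal H$, and let $\Pi$ be the orthogonal projection onto it. Elements of $\mathcal H_0$ restrict to elements of $\overline{\mathcal N}$. For $g\in L^2(Q)$ we have $TEg\in\mathcal H_0$ and $T(g-Eg)\perp\mathcal H_0$. Thus $\Pi Tg=TEg=ETg$, and by density

$$\Pi v=Ev\quad Q\text{-a.e.},\qquad v\in\mathcal H.\tag{4}$$

*Step 2: decay of the matrix of $\Pi$.* Write $\Pi_{\alpha\beta}=\langle\Pi e_\beta,e_\alpha\rangle$. This matrix is symmetric, and its columns have $\ell^2$ norm at most one. Below, $C$ denotes constants depending only on $\Omega$.

Let $m=|\beta|\ge1$. On $\Omega$,
$$\sum_{|\alpha|\ge m}\frac{x^{2\alpha}}{\alpha!}=\sum_{j\ge m}\frac{|x|^{2j}}{j!}\le\frac{C^m}{m!}.$$
Hence $|e_\beta|\le C^m/\sqrt{m!}$ on $\Omega$. By (4) and continuity, the same holds for $\Pi e_\beta$. Applying Cauchy–Schwarz to the tail of its expansion gives
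$$\Big|\sum_{|\alpha|<m}\Pi_{\alpha\beta}\frac{x^\alpha}{\sqrt{\alpha!}}\Big|\le\frac{C^m}{\sqrt{m!}}\quad\text{on }\Omega.$$

We use the following consequence of the multivariate Remez inequality [15]. If $K\subset\mathbb R^d$ is compact and has positive measure, the coefficients of a polynomial $p$ of degree at most $m$ are bounded by $C_K^m\sup_K|p|$. For $|\alpha|<m/2$, this yields
$$|\Pi_{\alpha\beta}|\le C^m\sqrt{\alpha!/m!}\le C^m/\sqrt{\lfloor m/2\rfloor!}.$$
Bounding the other entries by one, we obtain

$$\sum_\beta|\Pi_{\alpha\beta}|\le C(1+|\alpha|)^d.\tag{5}$$

*Step 3: $\Pi$ preserves Lebesgue integrals.* Put $\mu_\beta=(2\pi)^{-d/2}\int e_\beta\,dx$. The formulas for Gaussian moments give $\|e_\beta\|_{L^1}\le(2\pi)^{d/2}$ and $1=\sum_\beta\mu_\beta e_\beta$, with uniform convergence on $\Omega$.

Apply $E$ to this series. By (4) and (5),
$$1=\sum_\alpha\Big(\sum_\beta\Pi_{\alpha\beta}\mu_\beta\Big)e_\alpha\quad\text{on }\Omega.$$
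By analyticity, $\sum_\beta\Pi_{\alpha\beta}\mu_\beta=\mu_\alpha$. Using (5) again to exchange sums, we get

$$\int\Pi v\,dx=\int v\,dx\tag{6}$$

whenever the coefficients of $v$ decay geometrically in $|\alpha|$. Both integrals run over the two copies. By Cauchy's estimates, this decay holds if $e^{|x|^2/2}v(x)$ extends to an entire function bounded by a multiple of $e^{\theta|\zeta|^2/2}$, $\zeta\in\mathbb C^d$, for some $\theta<1$.

*Step 4: wider Gaussians.* Fix $g\in\mathcal N$ and put
$$u_j(x)=\int e^{-|x-y|^2/(2j)}g(y)\,dQ(y).$$
We prove by induction that $u_j\in\mathcal H_0$, starting from $u_1=Tg$.

Let $v=e^{-|x-b|^2/4}$ on one copy and $v=0$ on the other. Both $v$ and $u_jv$ satisfy the growth condition of Step 3 with $\theta=3/4$, because $|1/2-1/j|\le1/2$. By (4), $\Pi(u_jv)=u_j\Pi v$ on $\Omega$, hence everywhere. So (6) gives $\int u_jv\,dx=\int u_j\Pi v\,dx$.

The functional $v\mapsto\int u_jv\,dx$ is represented in $\mathcal H$ by $\int W(\cdot,y)u_j(y)\,dy$, which is a positive multiple of $u_{j+1}$. Therefore $u_{j+1}-\Pi u_{j+1}$ is orthogonal to all the functions $v$ above.

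For $u\in\mathcal H$, the product $\langle u,v\rangle_{\mathcal H}$ is a positive multiple of $\int u(x)e^{-|x-b|^2/2}dx$, taken over the chosen copy. Gaussian convolution is injective on bounded functions, so $u_{j+1}=\Pi u_{j+1}$.

Finally, $u_j=\sum_m(-2j)^{-m}T_mg/m!$ on $\Omega$. Suppose the terms of order less than $m$ lie in $\overline{\mathcal N}$. Subtract them, multiply by $j^m$ and let $j\to\infty$. This gives $T_mg\in\overline{\mathcal N}$. ∎

### 5.2. Rigidity of Laplacian algebras

A *Laplacian algebra* is a unital algebra $A$ of polynomials on $\mathbb R^d$ that contains $|x|^2$ and is stable under $\Delta$. Set
$$c=\max_x\dim\{\nabla p(x):p\in A\},\qquad k=d-c.$$

**Proposition 5.2.** *Let $p\mapsto p'$ be an isomorphism between Laplacian algebras $A,A'$ on $\mathbb R^d$ that fixes $|x|^2$ and commutes with $\Delta$. Suppose that $d\le5$ or $k\le2$. Then there is a nonzero $D\in A$ with the following property. If $D(x)\ne0$ and $p(x)=p'(x')$ for all $p\in A$, some orthogonal map $O$ satisfies $Ox=x'$ and $p'\circ O=p$ for all $p\in A$.*

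*Proof. Step 1: intrinsic operations.* Call an operation on polynomials *intrinsic* if it preserves $A$ and commutes with the isomorphism. One example is
$$\langle\nabla p,\nabla q\rangle=\tfrac12\big(\Delta(pq)-p\Delta q-q\Delta p\big).$$

Start from multiplication by $q$, and apply $R\mapsto[\Delta/2,R]$ a total of $j$ times. The result has order at most $j$, and its symbol of order $j$ is $\nabla^jq[\xi,\dots,\xi]$. Applying $R\mapsto[R,p]$ a further $j$ times gives multiplication by $j!\,\nabla^jq[\nabla p,\dots,\nabla p]$. This expression is therefore intrinsic. By Taylor's formula, so is

$$q\circ(\mathrm{id}+\nabla p).\tag{7}$$

The traces $\tau_j(p)=\operatorname{tr}\big((\nabla^2p)^j\big)$ are intrinsic too. Indeed $\tau_1=\Delta$, and
$$\frac{d}{dt}\Big|_{t=0}\tau_j\Big(p+\frac t2|\nabla p|^2\Big)=j\,\tau_{j+1}(p)+\langle\nabla p,\nabla\tau_j(p)\rangle.$$

*Step 2: the level sets.* Choose $p_1,\dots,p_c\in A$ such that $D=\det(\langle\nabla p_i,\nabla p_j\rangle)$ is not the zero polynomial. Gram determinants are intrinsic, so $A'$ has the same value of $c$.

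Let $x,x'$ be as in the statement. Let $\mathcal L$ be the connected component of $x$ in the common level set of all elements of $A$, and define $\mathcal L'$ likewise. Near $\mathcal L$, the independent vectors $\nabla p_i$ span all gradients of elements of $A$. Hence $\mathcal L$ is a $k$-dimensional submanifold without boundary. It is compact because $|x|^2\in A$. The same holds for $\mathcal L'$.

Let $H=\{\nabla p(x):p\in A\}$. For $h=\nabla p(x)$, define $h(y)=\nabla p(y)$ on $\mathcal L$ and $h(y)=\nabla p'(y)$ on $\mathcal L'$. By Step 1, this identifies $H$ isometrically with every normal space. For a tangent vector $v$, split
$$\partial_vh=S_hv+a_h^{\top}v$$
into tangent and normal parts. Here $S_h$ is symmetric, and $a_h$ maps $H$ to the tangent space.

The products $\langle h_1(y),h_2(y)\rangle$ are constant, so $a(h_1,h_2):=a_{h_1}h_2$ is skew-symmetric. The vector $x\in H$ corresponds to the position field $y$, so $S_x=I$ and $a_x=0$.

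In the normal–tangent decomposition, the Hessian of $p$ or $p'$ is
$$\begin{pmatrix}M&a_h^\top\\a_h&S_h\end{pmatrix}.$$
By Step 1, both $M$ and the characteristic polynomial of this Hessian are the same at all points of $\mathcal L\sqcup\mathcal L'$. Adding products $(p_i-p_i(x))(p_j-p_j(x))$ to $p$ makes $M$ an arbitrary symmetric matrix, without changing the other blocks. Thus, for every $M$ and all large $t$,
$$\det(t+S_h)\,\det\big(M+t-a_h^\top(t+S_h)^{-1}a_h\big)$$
does not depend on the point. Comparing the terms of degrees $c$ and $c-1$ in $M$ shows that

$$\text{the spectrum of }S_h\text{ and the maps }a_h^\top S_h^ja_h\ (j\ge0)\text{ are constant on }\mathcal L\sqcup\mathcal L'.\tag{8}$$

*Step 3: the tensors $(a,S)$ at any two points agree up to an isometry of the tangent spaces.*

If $k\ge3$, then $d\le5$ and $c\le2$. Skew-symmetry and $a_x=0$ force $a=0$. The $S_h$ are combinations of $I$ and at most one other matrix, so (8) proves the claim.

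Let $k\le2$, and write $(\tilde a,\tilde S)$ for the tensors at the second point. The form
$$\langle a(h_1,h_2),a(h_3,h_4)\rangle-\langle\tilde a(h_1,h_2),\tilde a(h_3,h_4)\rangle$$
is skew in each pair of arguments. By (8) it vanishes when $h_1=h_3$, so it is alternating. A nonzero alternating 4-form has rank at least six as a bilinear form on $\Lambda^2H$, as one sees on a four-dimensional subspace where it is nonzero. Our form has rank at most $2k\le4$, so it vanishes. We may therefore identify the tangent spaces so that $\tilde a=a$.

If $k\le1$, then (8) gives $\tilde S=S$. For $k=2$ there are three cases.

- *The values of $a$ span the plane.* Some $a_h$ is then onto. Otherwise, near a pair with $a(h_1,h_2)\neq0$, the vectors $a(h,h')$, $a(h,h_2)$ and $a(h_1,h_2)$ would be collinear, and $a$ would take its values in a line. So $a_h$ is onto for generic $h$, and (8) with $j=1$ gives $\tilde S=S$.
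- *They span a line.* Use an orthonormal basis whose first vector lies on it. By (8), $S_h$ and $\tilde S_h$ have the same diagonal. Their off-diagonal entries are linear forms in $h$ with equal squares. If these forms are opposite, reflect the second basis vector.
- *$a=0$.* The traceless parts of $S_h$ and $\tilde S_h$ are linear in $h$ and have equal norms. They differ by a fixed orthogonal map of the plane of traceless symmetric matrices, and every such map is conjugation by an element of $O(2)$.

*Step 4: the connections.* The orbit map of $O(k)$ has smooth local sections. By Step 3, we can thus choose smooth orthonormal tangent frames $(v_i)$ near $x$ and $x'$ in which $(a,S)$ has the same constant components. Let $\bar\nabla$ be the Levi-Civita connection of $\mathcal L\sqcup\mathcal L'$. We claim that one of the following holds:

- **(α)** For a suitable choice of these frames, the connection coefficients are the same constants on both manifolds.
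- **(β)** $a=0$ and all $S_h$ are parallel.

For $k\le1$, (α) is immediate.

Suppose that $k\ge2$ and all $S_h$ are scalar. They are then parallel, and we already know that $a=0$ if $k\ge3$. If $k=2$, the Gauss equation and $S_x=I$ give positive curvature. By Gauss–Bonnet and Poincaré–Hopf, every tangent field on $\mathcal L$ vanishes somewhere. The fields $a(h_1,h_2)$ have constant length, so $a=0$. Thus (β) holds.

Now suppose that some $S_h$ is not scalar. Then $k=2$ or $(k,c)=(3,2)$. The Codazzi equation says that

$$(\bar\nabla_vS_h)w+S_{a_h^\top w}\,v\quad\text{is symmetric in }v,w.\tag{9}$$

If $k=2$, write $\bar\nabla_vv_i=\nu(v)Jv_i$, where $J$ is the quarter turn. Then (9) becomes
$$[J,S_h]\big(\nu(v_1)v_2-\nu(v_2)v_1\big)=S_{a_h^\top v_1}v_2-S_{a_h^\top v_2}v_1.$$
The matrix $[J,S_h]$ is invertible, so $(a,S)$ determines $\nu$. This is (α).

If $k=3$, then $a=0$, and the tensor $\eta(u,v,w)=\langle(\bar\nabla_uS_h)v,w\rangle$ is totally symmetric. For eigenvector fields $v,w$ with eigenvalues $\lambda,\lambda'$, which are constant by (8),
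$$\eta(u,v,w)=(\lambda-\lambda')\langle\bar\nabla_uv,w\rangle.$$
So $\eta$ vanishes whenever two arguments lie in one eigenspace. If there are only two eigenvalues, then $\eta=0$ and (β) holds.

If there are three, take eigenframes. Every connection coefficient is then a fixed multiple of $\eta_0=\eta(v_1,v_2,v_3)$. Substituting into the definition of curvature gives
$$\operatorname{sec}(v_1,v_2)=\frac{2\eta_0^2}{(\lambda_1-\lambda_3)(\lambda_2-\lambda_3)}.$$
By the Gauss equation, the left side is determined by $S$. So $\eta_0^2$ is the same constant on both manifolds. Changing the sign of $v_1$ on $\mathcal L'$ if necessary gives (α).

*Step 5: integration.* Complete the tangent frame by the fields $h(y)$, for $h$ in an orthonormal basis of $H$, to an orthogonal matrix $\Phi$. Define $\Phi'$ likewise on $\mathcal L'$.

For small $\xi\in\mathbb R^k$, consider the following curves from $x$ and $x'$. In case (α), follow the field $\sum\xi_iv_i$. In case (β), follow the geodesic with that initial velocity and transport the tangent frame in parallel. In either case, $\Phi$ and $\Phi'$ solve the same equation $\dot\Phi=\Phi\,\Xi(\xi)$, with a constant matrix $\Xi(\xi)$.

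Set $O=\Phi'(x')\Phi(x)^{-1}$. At corresponding points $y,y'$ we obtain $h(y')=Oh(y)$ for all $h\in H$. Taking $h=x$ gives $y'=Oy$. By (7), for $q\in A$,
$$q'\big(O(y+h(y))\big)=q'(y'+h(y'))=q(y+h(y)).$$
The points $y+h(y)$ fill a neighbourhood of $x$ in $\mathbb R^d$. Hence the polynomials $q'\circ O$ and $q$ coincide. ∎

### 5.3. Proof of Theorem 4.1

Congruences preserve outputs, by induction on the layers. We prove the converse implications. Since $T_0\mathcal N\subset\overline{\mathcal N}$, equality of node outputs in (ii) implies equality of graph outputs. So in both cases

$$\int g\,dP=\int g\,dP',\qquad g\in\overline{\mathcal N}.\tag{10}$$

Translate each model so that its mean is zero.

*The algebra.* Let $\mathcal P$ be the space of pairs of polynomials, one on each copy. By full-dimensionality, it embeds in $L^2(Q)$.

The ranges of the $T_m$ span $\mathcal P$. Indeed, on one copy the range of $T_m$ is spanned by the polynomials $|\cdot-y|^{2m}$ with $y\in\mathcal X$. A linear functional that annihilates these does so for all $y\in\mathbb R^d$, since $\mathcal X$ has positive measure. The sum of the ranges therefore contains $(|x|^2-2\langle x,y\rangle)^m$ for all $y$ and $m$. Taking leading terms in $y$, it contains every $\langle x,y\rangle^m$, and these span the polynomials.

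By Lemma 5.1 and self-adjointness, $ET_m=T_mE$. Also $\Delta T_m=2m(2m+d-2)T_{m-1}$. It follows that **$E$ preserves $\mathcal P$ and commutes with $\Delta$ on it.**

So $\mathcal A=E\mathcal P$, the set of pairs fixed by $E$, is an algebra stable under $\Delta$. It is dense in the range of $E$. Since each $T_m$ has finite rank,
$$\mathcal A=\sum_mT_m\mathcal N\subset\overline{\mathcal N}.$$

We have $T_11=(|x|^2+b,|x|^2+b')$, with means $2b$ and $2b'$. By (10), $b=b'$, so $(|x|^2,|x|^2)\in\mathcal A$. Applying (10) to squares shows that, for $(p,p')\in\mathcal A$, $p=0$ if and only if $p'=0$. Hence $\mathcal A$ is the graph of an isomorphism $A\to A'$ of Laplacian algebras that fixes $|x|^2$ and commutes with $\Delta$.

As $[\Delta,|x|^2]=4x\cdot\nabla+2d$, the operator $E$ commutes with $x\cdot\nabla$. It thus preserves homogeneous degrees, and $A$ is graded.

Let $\Sigma$ be the covariance of $P$. The quadratic part of $T_21$ shows that $x^\top\Sigma x\in A$. Taking inner products of gradients gives $x^\top\Sigma^jx\in A$ for all $j$. So $c$ is at least the number of distinct eigenvalues of $\Sigma$, and Proposition 5.2 applies under either hypothesis of the theorem.

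*Every orthogonal map inducing the isomorphism is a congruence.* Let
$$\gamma(p,p')=(e^{\Delta/2}p)(0)+(e^{\Delta/2}p')(0)$$
be the sum of the standard Gaussian means. The operator $E$ commutes with $\Delta$, preserves degrees, and preserves the sum of a pair of constants. Hence $\gamma\circ E=\gamma$.

Suppose that $p'\circ O=p$ for all $p\in A$. For any polynomial $q$, the pair $u=(q\circ O,-q)$ satisfies $\gamma(gu)=0$ for all $g\in\mathcal A$. Therefore
$$\gamma\big((Eu)^2\big)=\gamma(u\,Eu)=0.$$
So $Eu=0$ and $\int u\,dQ=0$. As $q$ is arbitrary, $O_\#P=P'$. Since $\mathcal A$ is dense in the range of $E$, we also get $f'\circ O=f$ almost everywhere, and hence on $\mathcal X$.

*Proof of (i).* Choose $y\in\mathcal X$ with $D(y)\ne0$. Some point of $\mathcal X'$ has the same colour as $y$. Otherwise, compactness would give finitely many $g_i\in\mathcal N$ and $\varepsilon>0$ such that
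$$\Big(\varepsilon-\sum_i(g_i-g_i(y))^2\Big)_+$$
vanishes on $\mathcal X'$, contradicting (10). Proposition 5.2 now provides the congruence.

*Proof of (ii).* By (i), we may assume that the two models are equal. Let $G$ be the compact group of orthogonal maps that fix $A$ pointwise. Its elements are symmetries of the model.

Let $q$ be a $G$-invariant polynomial. By Proposition 5.2, points of the same colour at which $D\neq0$ lie in one $G$-orbit. So $Dq$ depends only on the colour. Viewing polynomials as diagonal pairs, we get $Dq=E(Dq)=D\,Eq$, and thus $q\in A$.

Invariant polynomials separate the orbits of a compact group. Any two points of the same colour therefore lie in one $G$-orbit. ∎

### 5.4. Proof of Corollary 4.1.1

For (i), Theorem 4.1(ii) and Stone–Weierstrass give a cMPGNN with $\|f^{(L)}-g\|_\infty\le\varepsilon/2$. Convergence of its discrete version follows by the layerwise argument of [1], which we recall. Put $\alpha_n=1$ for deterministic weights.

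Given $X_i$, the messages computed from $f^{(l)}(X_j)$ and $w_{ij}$, $j\ne i$, are i.i.d., and their mean is the integral in Example a or b. They are bounded by $C/\alpha_n$ and have variance at most $C/\alpha_n$. By Bernstein's inequality and a union bound, all these averages are within $O(\sqrt{\ln n/(n\alpha_n)})$ of their means, with probability tending to one. Likewise, $\frac1{n-1}\sum_{j\neq i}w_{ij}\le2$ for all $i$.

On this event, local Lipschitz continuity propagates the errors through each layer with a bounded factor. Thus $\max_i|z_i^{(L)}-f^{(L)}(X_i)|\to0$ in probability.

For (ii), the layer formulas define $f^{(l)}$ on all of $B$. These functions depend continuously on $(P,f)$, because weak convergence is uniform over bounded equicontinuous families. Graph outputs therefore form a unital subalgebra of $\mathcal C(\mathcal K)$. Theorem 4.1(i) and Stone–Weierstrass conclude. ∎

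### 5.5. Proof of Theorem 4.2

*No orthogonal map takes $\Theta$ to $-\Theta$.* We have $\Theta=|x|^4$ on $\mathbb R^3\times\{0\}$. Such a map would give a real three-dimensional subspace $V$ on which $\Theta=-|x|^4$. This forces $s=0$ and $\sum z_j^2=0$ on $V$. By polarization, the complex span of $V$ is isotropic for a nondegenerate bilinear form on $\mathbb C^3$. It has complex dimension at most one, a contradiction.

An isometry that preserves the unit ball is orthogonal, so $P_+$ and $P_-$ are not congruent. A symmetry of the density $1+\Theta^2$ satisfies $\Theta\circ O=\pm\Theta$, so it preserves $\Theta$.

*Message passing does not see the sign.* Put $q=\sum z_j^2$. Then $\partial\Theta/\partial z_j=4z_j\bar q-2|z|^2\bar z_j$, which gives

$$\Delta\Theta=0,\qquad|\nabla\Theta|^2=16|z|^6,\qquad\langle\nabla|z|^2,\nabla\Theta\rangle=8\Theta.\tag{11}$$

These identities also hold for $-\Theta$. For $\epsilon=\pm1$, define $\chi_\epsilon(x)=(|z|^2,\epsilon\Theta(x),s)$. By (11) and the chain rule, there is an operator $\Lambda$ on polynomials, independent of $\epsilon$, such that
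$$\Delta(p\circ\chi_\epsilon)=(\Lambda p)\circ\chi_\epsilon.$$
For a standard Gaussian vector $Z$, it follows that
$$\mathbb E\big[p(\chi_\epsilon(Z))\,e^{t\langle x,Z\rangle}\big]=e^{t^2|x|^2/2}\,\mathbb E\,p\big(\chi_\epsilon(Z+tx)\big)=e^{t^2|x|^2/2}\,(e^{\Lambda/2}p)\big(\chi_\epsilon(tx)\big).$$
The series for $e^{\Lambda/2}p$ terminates. So the joint moments of $(\chi_\epsilon(Z),\langle x,Z\rangle)$ depend on $(\epsilon,x)$ only through $\chi_\epsilon(x)$.

Each monomial in these variables is homogeneous in $Z$. The same conclusion therefore holds when $Z$ is replaced by a uniform point $Y$ of the ball, and there the moments determine the law. It persists after reweighting by a density $\rho\circ\chi_\epsilon$, for a fixed function $\rho$. Hence, under that density, the law of
$$\big(\chi_\epsilon(Y),\,|x-Y|\big)$$
depends on $(\epsilon,x)$ only through $\chi_\epsilon(x)$.

By induction in (2), the features in the model with density $\rho\circ\chi_\epsilon$ have the form $f^{(l)}=g^{(l)}\circ\chi_\epsilon$, where $g^{(l)}$ does not depend on $\epsilon$. The law of $\chi_\epsilon(Y)$ does not depend on $\epsilon$ either. Taking the densities $1+\epsilon\Theta/2$ proves (i).

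For the density $1+\Theta^2$, the two models coincide, so $g^{(L)}\circ\chi_+=g^{(L)}\circ\chi_-$. The outputs at $z=(1,0,0)$ and $z=(1,i,0)/\sqrt2$, with $s=0$, are thus equal. The values of $\Theta$ at these points are $1$ and $-1$, which proves (ii). ∎
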